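# Sharp Limits for Envelope Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Envelope component screening (ECS) discards eigenvectors of a covariance matrix until the lack of fit reaches a tolerance. We ask how much better a screen can do if it may retain any subspace. For a signal of fixed rank $r$ with a locally regular spectral measure, we find the exact limit of $d$ times the smallest lack of fit in dimension $d\to\infty$. The limit is a water-filling formula, and explicit spectral filters attain it. For strong signals it equals $r^2L^2/16$, where $L$ is the length of the logarithmic spectrum. We apply this to normal regression with fixed envelope dimension, isotropic immaterial variation and $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. At a tolerance $1/n\ll\varepsilon\ll1$, the best screen retains about $c/\varepsilon$ directions, with $c$ explicit, while ECS retains almost all of them. At tolerance $1/n$, every screen must retain a positive fraction.

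**Key words and phrases:** Envelope models, lower bound, reducing subspace, screening, Weyl–von Neumann theorem.

## 1. Introduction

Envelopes improve multivariate estimation by setting aside variation that is irrelevant to the parameter of interest. They were developed for responses by Cook, Li and Chiaromonte (2010) and for predictors by Cook, Helland and Su (2013). Fitting one requires non-convex optimization, for which Cook and Zhang (2016) and Cook, Forzani and Su (2016) gave practical algorithms.

To shrink this problem in advance, Cook and Zhang (2018) proposed ECS, which removes eigenvectors of a covariance matrix subject to a small loss of fit. They recommended the tolerance $1/n$, and suggested ECS as a first step when the dimension $p$ is comparable to the sample size $n$ or larger. Their guarantees keep $p$ fixed, as do those of Zhang and Mai (2018) for dimension selection. The high-dimensional theory of Kwon and Zou (2023) takes the envelope as known.

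We determine how far any screen can improve on ECS, with fit measured by the envelope objective function.

- Theorem 1 gives a lower bound for all subspaces and a matching construction, under a regularity condition on the spectrum.
- Theorem 2 needs no regularity. It gives the sharp worst-case cost of discarding a small fraction of the directions.
- Theorem 3 applies both results to normal regression with isotropic immaterial variation.

The closest earlier results that we know belong to operator theory. Von Neumann (1935) built nearly reducing subspaces by projecting a vector onto short spectral intervals. In our notation this gives the upper constant $r^2L^2/4$. Voiculescu (1979, 2018) used the Hilbert transform to evaluate the trace-norm obstruction to approximate commutation with positive contractions. For strong signals, his value corresponds to the lower constant $r^2L^2/(4\pi^2)$. We close this gap at $r^2L^2/16$. We also solve the problem for weak signals, where it is best to keep only part of the signal.

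Section 2 defines the criterion, and Section 3 presents the bounds and the construction. Section 4 treats regression. Proofs are in the Supplementary Materials below.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbol $|\cdot|$ denotes a determinant or Lebesgue measure. For a subspace $\mathcal S\subseteq\mathbb R^p$, $P$ is the projection onto it and $Q=I-P$. The matrices $A$ and $A_0$ are orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$.

## 2. A Brief Review of Envelope Screening

### 2.1. The ECS algorithm

Let $M>0$ and $U=BB^T$, with $B\in\mathbb R^{p\times r}$. The envelope is the smallest reducing subspace of $M$ that contains $\operatorname{span}(U)$. It is estimated through
$$F(A)=\log|A^TMA|+\log|A^T(M+U)^{-1}A|.$$
The data-driven version of ECS ranks the eigenvectors of $M$. It moves them into the discarded basis $A_0$ as long as $-F(A_0)\le\varepsilon$.

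### 2.2. Lack of fit of a screen

**Definition 1.** The lack of fit of $\mathcal S$ is
$$\Delta(\mathcal S)=F(A)-F(I_p)=\log|A^TMA|+\log|A_0^T(M+U)A_0|-\log|M|.$$
We let $\Delta_d$ be its minimum over subspaces of dimension at most $d$.

The lack of fit vanishes exactly when $\mathcal S$ reduces $M$ and contains $\operatorname{span}(U)$, which is the property that justifies screening. In normal regression, $n\Delta(\mathcal S)$ is the likelihood ratio statistic for the hypothesis that $\mathcal S^\perp$ is immaterial.

We work in an eigenbasis of $M$ and put
$$\Lambda=\log M=\operatorname{diag}(x_1,\dots,x_p),\qquad D=M^{-1/2}B,$$
$$\sigma^2=\|Q\Lambda P\|_F^2=\tfrac12\sum_{i,j}P_{ij}^2(x_i-x_j)^2.$$

**Proposition 1.** *Let $\widetilde Q$ be the projection onto $M^{1/2}\mathcal S^\perp$. Then $\Delta(\mathcal S)=J+\log|I+D^T\widetilde QD|$, where $J=\log|A^TMA|+\log|A^TM^{-1}A|$ satisfies*
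$$\log(1+\sigma^2)\le J\le\sum_{i,j}P_{ij}^2\{\cosh(x_i-x_j)-1\}.$$
*Also $\|\widetilde Q-Q\|\le C\sigma$, with $C$ depending only on the condition number of $M$. If $\mathcal S$ reduces $M$, then*
$$\Delta(\mathcal S)/(1+\|D\|^2)\le-F(A_0)\le\Delta(\mathcal S).$$

Thus $\Delta$ is comparable to the ECS criterion on the subspaces that ECS considers. Other subspaces pay the additional cost $J$, but can capture much more of the signal.

## 3. Optimal Screens

### 3.1. The limiting lack of fit

Consider a sequence of problems indexed by $p$, with $r$ fixed and $d\to\infty$.

**Condition 1.** There are numbers $\tau=\tau_p>0$ with $d\tau\to a\in(0,\infty]$, a finite union $E$ of compact intervals of positive length, and a positive definite $r\times r$ matrix function $W$ on $E$, such that:

(a) $\|\Lambda\|$ and $\|D\|_F^2/\tau$ are bounded.

(b) For almost every $x\in E$ and every continuous $\psi$ of compact support,
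$$(d/\tau)\,D^T\psi\{d(\Lambda-x)\}D\to W(x)\int\psi.$$

(c) Only $o(d)$ of the $x_j$ lie outside any fixed neighborhood of $E$.

Here $\tau$ is the signal strength, and (b) says that the signal has a spectral density at resolution $1/d$. Let $D_j$ be row $j$ of $D$. By Lebesgue's differentiation theorem, (b) holds whenever $\tau^{-1}\sum_jD_j^TD_j\delta_{x_j}$ is within bounded-Lipschitz distance $o(d^{-2})$ of a fixed measure with density $W$ on $E$.

Let $w_1(x),\dots,w_r(x)$ be the eigenvalues of $aW(x)$. Let $u_1(x),\dots,u_r(x)$ be corresponding orthonormal eigenvectors of $W(x)$, chosen measurably. Define a level $t>0$ and angles $\theta_l(x)$ by
$$\cos\theta_l(x)=\min\{1,t/w_l(x)\},\qquad \sum_{l=1}^r\int_E\theta_l(x)\,dx=2\pi^2t.\tag{3.1}$$
The solution is unique, because the integrals are continuous and nonincreasing in $t$. If $a=\infty$, take $\theta_l=\pi/2$ and $w_l(1-\sin\theta_l)=0$.

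**Theorem 1.** *Under Condition 1,*
$$d\,\Delta_d\to\pi^2t^2+\sum_{l=1}^r\int_Ew_l(x)\{1-\sin\theta_l(x)\}\,dx.\tag{3.2}$$
*If $a=\infty$, the limit is $r^2|E|^2/16$.*

The formula resembles reverse water-filling in rate-distortion theory. The screen that attains it ignores the signal where its density is below $t$. Elsewhere it spends dimensions in proportion to $\theta_l$ and captures the fraction $\sin\theta_l$. For strong signals the density drops out altogether.

**Example 1.** Split the coordinates into $r$ chains of nearly equal length, each at most $N=\lceil p/r\rceil$. On each chain let the $x_j$ be $0,\ell,2\ell,\dots$, with $\ell=L/(N-1)$. Let column $l$ of $D$ equal $(\tau/N)^{1/2}$ on chain $l$ and zero elsewhere.

If $d\to\infty$, $d=o(p)$ and $d\tau\to a$, then Condition 1 holds with $E=[0,L]$ and $W=I/L$. For $0<a<\infty$, Theorem 1 gives
$$\frac{\Delta_d}{\Delta_0}\to1-\sin\theta+\frac{\theta\cos\theta}2,\qquad\text{where}\quad\frac{\theta}{\cos\theta}=\frac{2\pi^2a}{rL^2}.$$
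This limit tends to zero as $a\to\infty$. For any $d$ eigenvectors among the coordinate axes, the corresponding ratio tends to one.

### 3.2. A screen that attains the limit

For $\theta\in(0,\pi/2]$, put $\rho=\cos\theta/(1+\sin\theta)$ and $v_j=(\sin\theta)^{1/2}\rho^{|j|}$ for $j\in\mathbb Z$, with $0^0=1$. Define an even function $\phi$ by its Fourier transform,
$$\widehat\phi\{2\pi(j+y)\}=\frac{v_j\sin\{(1-y)\theta\}+v_{j+1}\sin(y\theta)}{\sin\theta},\qquad0\le y\le1.\tag{3.3}$$
For $k=1,\dots,N$, let $y_k=k-1/2$ and
$$g_k^{\theta,N}(y)=\sum_{j\in\mathbb Z}\{\phi(y-y_k-2Nj)+\phi(y+y_k-2Nj)\}.$$

At $\theta=\pi/2$, $\phi$ is the root-raised-cosine pulse of signal processing. The gradual rotation in (3.3) is in the spirit of Berg (1975). The relation between spread and the speed of such a rotation appears in Marzari and Vanderbilt (1997).

**Proposition 2.** *The functions $g_k=g_k^{\theta,N}$ are continuous and orthonormal on $[0,N]$, and $\int_0^Ng_k=(\sin\theta)^{1/2}$. For fixed $\theta$,*
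$$\sum_k\int_0^N(y-y_k)^2g_k(y)^2dy\le N\theta^2/(4\pi^2)+O(\sqrt N).$$

Their span therefore captures the fraction $\sin\theta$ of the squared norm of a constant function. When $\theta=\pi/2$, it contains the constants.

Fix an integer $K$ and $\delta\in(0,1)$, and let $h=K/d$. Let $\Pi_x$ be the spectral projection of $\Lambda$ on $[x,x+h)$. For a subspace of its range, with projection $P$, define
$$\mathrm{cost}_x=\sum_{i,j}P_{ij}^2\{\cosh(x_i-x_j)-1\}+e^{-x}\|Q\Pi_xB\|_F^2.$$
Put $c(x)=\sum_l\{t\theta_l/2+w_l(1-\sin\theta_l)\}$. By (3.1), $\int_Ec$ is the right side of (3.2).

> **Algorithm 1. The filter screen.**
>
> 1. Cut the real line into windows $[x,x+h)$, with $x$ on a grid of spacing $h$.
> 2. If $x\in E$, let $N_l=\lfloor(1-\delta)K\theta_l(x)/(2\pi^2t)\rfloor$. Form the span of
> $$g_k^{\theta_l(x),N_l}\{N_l(\Lambda-x)/h\}\,\Pi_xBu_l(x),\qquad k\le N_l,\quad l\le r.$$
> Retain it if $(d/h)\,\mathrm{cost}_x\le c(x)/(1-\delta)+\delta$.
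> 3. Split every other window into $K$ equal bins. Retain the spectral projection of $\operatorname{span}(B)$ on each bin.

For large $K$ and a suitable grid offset, the output eventually has dimension at most $d$ and attains (3.2) to within $O(\delta)$. The algorithm needs one eigendecomposition of $M$ and no Grassmannian optimization. It does use the limiting quantities in Condition 1.

### 3.3. A bound without regularity

Removing eigenvectors loses whatever signal lies along them. A suitable contrast of $r+1$ neighboring eigenvectors carries no signal and is still nearly an eigenvector. Discarding such contrasts is optimal in the worst case.

**Theorem 2.** *Suppose that $M$ has condition number at most $e^L$ and $U$ has rank at most $r$. For $1\le k\le(p-r)/(2r+2)$,*
$$\Delta_{p-k}\le\frac{k\,r^2L^2}{4(p-r)^2}.$$
*For fixed $r$ and $L>0$, Example 1 with $\tau=1$ attains this bound up to a factor $1+o(1)$ as $p\to\infty$, uniformly in such $k$.*

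## 4. Normal Regression

Let $Y_i=\alpha+\beta X_i+\epsilon_i$, $i=1,\dots,n$, with $Y_i\in\mathbb R^p$. The predictors $X_i\in\mathbb R^r$ are fixed and centered, and $n^{-1}\sum X_iX_i^T=I$. The errors are independent $N(0,\Sigma)$, and
$$\beta=\Gamma b,\qquad\Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Gamma_0^T.$$
Here $(\Gamma,\Gamma_0)$ is orthogonal and $\Gamma$ has $u\ge0$ columns. The quantities $r$, $u$, $b$ and $\Omega>0$ are fixed. Up to scale, this covariance structure includes Models II and III of Cook and Zhang (2018).

Assume that $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. Let $M$ be the residual covariance matrix with divisor $n$, and let $B$ be the least squares estimator of $\beta$. If $\gamma>1$, we first restrict the problem to the range of $M$, as Cook and Zhang propose. The working dimension is $p_*=\min(p,n-r-1)$. Put
$$c_\gamma=r^2\operatorname{artanh}^2\sqrt{\min(\gamma,1/\gamma)},\qquad d(\varepsilon)=\min\{d:\Delta_d\le\varepsilon\}.$$

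**Theorem 3.** *In this model, let $\varepsilon=\varepsilon_n\to0$.*

*(i) If $d\to\infty$ and $d/n\to0$, then $d\Delta_d\to c_\gamma$ in probability. Hence $\varepsilon\,d(\varepsilon)\to c_\gamma$ in probability whenever $n\varepsilon\to\infty$.*

*(ii) If $n\varepsilon$ has a positive finite limit, then $d(\varepsilon)/p_*$ is bounded away from both zero and one in probability.*

*(iii) The largest number of eigenvectors of $M$ that can be discarded subject to $-F(A_0)\le\varepsilon$, or to $\Delta\le\varepsilon$, is $O_p(n\varepsilon^{r/(r+2)})$.*

Table 1 compares the screens at two of the tolerances tried by Cook and Zhang.

*Table 1. Number of directions retained when $r=1$.*

| Tolerance | ECS | Best screen |
|---|---|---|
| $n^{-1/2}$ | $p_*-O_p(n^{5/6})$ | $\{c_\gamma+o_p(1)\}\sqrt n$ |
| $n^{-1}$ | $p_*-O_p(n^{2/3})$ | a fraction of $p_*$ bounded away from 0 and 1 |

## 5. Discussion

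In the model of Section 4, two separate things limit ECS. Its use of eigenvectors forces it to retain almost every component at any vanishing tolerance, and spectral filters remove this obstacle. The tolerance $1/n$ forces a dimension of order $n$, and no algorithm can remove that one.

Our results concern the objective function. Part of the sample fit that an optimal screen preserves is noise, so we make no claim about estimation risk.

Two constants remain undetermined. One is the fraction in Theorem 3(ii). The other is the worst-case limit of $d\Delta_d$ for $1\ll d\ll p$ when only the condition number and rank are bounded. Example 1 and von Neumann's construction place it between $r^2L^2/16$ and $r^2L^2/4$.

## Supplementary Materials

### S1. Proof of Proposition 1

The decomposition follows from the determinant lemma and the identity $|A_0^TMA_0|=|M|\,|A^TM^{-1}A|$. That identity also shows that $J$ is the same for $\mathcal S$ and $\mathcal S^\perp$. Applying $\log y\le y-1$ to the eigenvalues of $(A^TMA)(A^TM^{-1}A)$ gives the upper bound on $J$.

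By Cauchy–Binet, $|A^Te^{s\Lambda}A|=\mathrm Ee^{s\xi}$ for a random variable $\xi$. Differentiating the logarithm twice at zero gives $\operatorname{var}\xi=\sigma^2$. With an independent copy $\xi'$,
$$e^J=\mathrm E\cosh(\xi-\xi')\ge1+\sigma^2.$$

The projections $Q$ and $\widetilde Q$ have equal rank, so
$$\|\widetilde Q-Q\|=\|P\widetilde Q\|\le\|M^{-1/2}\|\,\|PM^{1/2}Q\|_F.$$
Since $\|PM^{1/2}Q\|_F^2=\frac12\sum P_{ij}^2(e^{x_i/2}-e^{x_j/2})^2$, this is at most $C\sigma$.

If $\mathcal S$ reduces $M$, then $\Delta=\log|I+D^TQD|$ and
$$-F(A_0)=\log|I+(I+D^TPD)^{-1}D^TQD|.$$
The last claim follows from $I\le I+D^TPD\le(1+\|D\|^2)I$ and the concavity of $\log(1+y)$. ∎

### S2. The lower bound in Theorem 1

The main tool is the following inequality, which holds in every dimension.

**Lemma 1.** *Let $P$ have rank at most $d$, and let $Z=e^{iT\Lambda}$ with $T>0$. For vectors $e_j$, put $G_k=Z^k(\sum_je_je_j^*)Z^{-k}$. If $G_0+\dots+G_m\le I$, then*
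$$T\|Q\Lambda P\|_1\ge\sum_j\arcsin(\|Pe_j\|^2)-\frac{\pi d}{2\sqrt m}.$$

*Proof.* For Hermitian $Y$ with $\|Y\|\le1$, let $\Theta(Y)=\operatorname{tr}\arcsin(A^TYA)$. Choose $1\le k\le m$ with $\operatorname{tr}(PG_k)\le d/m$. Put
$$Y_-=2(G_1+\dots+G_{k-1})-I,\qquad Y=Y_-+2G_0.$$
Then $ZYZ^*=Y_-+2G_k$. All three matrices are contractions.

Pass from $Y_-$ to $Y$ by adding the terms $2e_je_j^*$ one at a time. By interlacing, each addition moves the eigenvalues of the compression across nonoverlapping subintervals of $[-1,1]$. Their total length is $2\|Pe_j\|^2$. Among sets of a given length, the integral of $(1-y^2)^{-1/2}$ is smallest on the centered interval. Hence
$$\Theta(Y)-\Theta(Y_-)\ge2\sum_j\arcsin(\|Pe_j\|^2).\tag{S1}$$

In passing from $Y_-$ to $ZYZ^*$, at most $d$ eigenvalues increase, by at most $2d/m$ in total. An increase of $y$ raises the arcsine by at most $\pi(y/2)^{1/2}$. By Cauchy–Schwarz,
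$$\Theta(ZYZ^*)-\Theta(Y_-)\le\pi d/\sqrt m.\tag{S2}$$

Finally, fix $0<\zeta<1$ and let $Y_s=\zeta e^{is\Lambda}Ye^{-is\Lambda}$. Write
$$V=A^TY_sA,\quad V_0=A_0^TY_sA,\quad\Lambda_0=A_0^T\Lambda A,\quad R=(I-V^2)^{-1/2}.$$
Then
$$\frac{d}{ds}\Theta(Y_s)=i\operatorname{tr}\{R([A^T\Lambda A,V]+\Lambda_0^*V_0-V_0^*\Lambda_0)\}.$$
The commutator contributes zero, because $R$ commutes with $V$. Also $V_0^*V_0\le I-V^2$, so $\|V_0R\|\le1$. The derivative is therefore at most $2\|\Lambda_0\|_1$ in absolute value.

Integrating and letting $\zeta\uparrow1$ gives $\Theta(Y)-\Theta(ZYZ^*)\le2T\|Q\Lambda P\|_1$. Combine this with (S1) and (S2). ∎

Condition 1(b) is vague convergence of positive matrix measures to an absolutely continuous limit. It therefore extends to bounded, piecewise continuous $\psi$ of compact support.

Suppose first that $a<\infty$, and let $\mathcal S$ attain $\Delta_d$. Then $\Delta_d\le\Delta_0\le\|D\|_F^2=O(1/d)$. By Proposition 1,
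$$\sigma^2=O(1/d),\qquad d\Delta_d\ge d\sigma^2+d\|QD\|_F^2-o(1).\tag{S3}$$

**Step 1: choosing windows.** Fix $\delta\in(0,1/4)$. We choose four further quantities in order, none depending on $p$.

1. Take $R$ large, as specified below.
2. Take a Lipschitz $q:\mathbb R\to[0,1]$, supported in $(0,1)$, with $rR\int_0^1(1-q)^2<\delta$. Treating $|y'|\le2$ and $|y'|>2$ separately shows that, for some $C_q$,
$$|q(y)-q(y')|\le C_q|y-y'|(1+y'^2)^{-1/2}.\tag{S4}$$
3. Take $K\ge C_q^2R/\delta$.
4. Take an integer $m\ge(K/\delta)^2$.

Put $h=K/d$, $Z=e^{2\pi i\Lambda/h}$, $q_x=q\{(\Lambda-x)/h\}$ and
$$e_{x,l}=\left\{\frac{(1-\delta)d}{h\,w_l(x)}\right\}^{1/2}\Pi_xDu_l(x).$$
Let $E_p$ be the set of $x\in E$ with the following properties.

- (A) The Gram matrix of $\{Z^ke_{x,l}:0\le k\le m,\ l\le r\}$ lies between $(1-2\delta)I$ and $I$.
- (B) $\|(\Pi_x-q_x)D\|_F^2\le\delta h/d$.
- (C) $\sum_j\|D_j\|^2/\{h^2+(x_j-x)^2\}\le R/K$.

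By Condition 1(b), the Gram matrix tends to $(1-\delta)I$ almost everywhere. Likewise, (B) eventually holds for almost every $x$ with $\|aW(x)\|\le R$. The left side of (C) has integral $\pi\|D\|_F^2/h=O(1/K)$, so (C) fails on a set of measure $O(1/R)$, uniformly in $K$. We can thus choose $R$ so that $|E\setminus E_p|\le\delta$ for large $p$.

Put $f=\sum_l\{t\theta_l+w_l(1-\sin\theta_l)\}$. The angle $\theta_l$ minimizes $t\theta+w_l(1-\sin\theta)$ over $[0,\pi/2]$, so $0\le f\le r\pi t/2$. By averaging over offsets, there is a grid of spacing $h$ whose intersection $\mathcal X$ with $E_p$ satisfies
$$h\sum_{x\in\mathcal X}f(x)\ge\int_Ef-O(\delta).\tag{S5}$$
Below, sums over $x$ run over $\mathcal X$, and implied constants do not depend on $\delta$. Write $\nu_{x,l}=\|Pe_{x,l}\|^2$.

**Step 2: the cost of capturing signal.** Different windows have orthogonal ranges. By (A), Lemma 1 therefore applies to all the $e_{x,l}$ together, with $T=2\pi/h$:
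$$\|Q\Lambda P\|_1\ge\frac h{2\pi}\sum_{x,l}\arcsin\nu_{x,l}-\frac\delta4.$$
Since $d\sigma^2\ge\|Q\Lambda P\|_1^2\ge2\pi t\|Q\Lambda P\|_1-\pi^2t^2$,
$$d\sigma^2\ge h\sum_{x,l}t\arcsin\nu_{x,l}-\pi^2t^2-O(\delta).\tag{S6}$$

**Step 3: the cost of missing signal.** We have $Qq_xD=q_xQD+[q_x,P]D$, and $\sum_x\|q_xQD\|_F^2\le\|QD\|_F^2$.

Row $i$ of $[q_x,P]D$ is $\sum_jP_{ij}\{(q_x)_{ii}-(q_x)_{jj}\}D_j$. A term vanishes unless $x_i$ or $x_j$ is in the window, so each pair $(i,j)$ contributes to at most two windows. Cauchy–Schwarz, (S4) and (C) give
$$\sum_x\|[q_x,P]D\|_F^2\le4C_q^2R\sigma^2/K=O(\delta/d).$$
There are $O(1/h)$ windows. Hence (B) and Minkowski's inequality yield
$$d\|QD\|_F^2\ge d\sum_x\|Q\Pi_xD\|_F^2-O(\sqrt\delta).$$

By (A),
$$d\|Q\Pi_xD\|_F^2\ge h\sum_lw_l(x)(1-2\delta-\nu_{x,l}),$$
and also $h\sum_{x,l}w_l(x)\le2d\|D\|_F^2=O(1)$. Therefore
$$d\|QD\|_F^2\ge h\sum_{x,l}w_l(x)(1-\nu_{x,l})-O(\sqrt\delta).\tag{S7}$$

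**Step 4: conclusion.** Add (S6) and (S7). The minimizing property of $\theta_l$, with (S3) and (S5), gives
$$\liminf d\Delta_d\ge\int_Ef-\pi^2t^2-O(\sqrt\delta).$$
Let $\delta\downarrow0$. By (3.1), $\int_Ef-\pi^2t^2$ is the right side of (3.2).

If $a=\infty$, multiply $B$ by $\{a'/(d\tau)\}^{1/2}$ for a finite $a'$. For large $p$ this can only lower $\Delta_d$, and the finite case applies. As $a'\to\infty$, dominated convergence gives $t\to r|E|/(4\pi)$. Thus $\liminf d\Delta_d\ge r^2|E|^2/16$. ∎

### S3. Proof of Proposition 2

Summing geometric series gives $\sum v_j^2=1$ and $\sum v_jv_{j+1}=\cos\theta$. As $y$ runs over $[0,1]$, the sequence in (3.3) therefore traces a great circle arc on the unit sphere of $\ell^2$, at speed $\theta$.

Its unit norm makes the integer translates of $\phi$ orthonormal. Its speed gives $\int y^2\phi^2=\theta^2/(4\pi^2)$, by Plancherel's theorem. Also $\int\phi=v_0$. Since $\widehat\phi$ is integrable and its derivative has bounded variation, $|\phi(y)|\le C/(1+y^2)$. In particular, $g_k$ is continuous.

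For every bounded, even, $2N$-periodic function $g$, unfolding gives
$$\int_0^Ng_kg=\int_{\mathbb R}\phi(y-y_k)g(y)\,dy.$$
Taking $g=g_{k'}$ and $g=1$ proves orthonormality and the value of the integral.

On $[0,N]$, the terms of $g_k$ centered outside $\{y_k,-y_k,2N-y_k\}$ sum to $O(N^{-2})$. Every $y\in[0,N]$ is at least as close to $y_k$ as to either reflected center. Hence
$$\|(y-y_k)g_k\|_{L^2[0,N]}\le\theta/(2\pi)+C\{y_k^{-1/2}+(N-y_k)^{-1/2}\}.$$
Square and sum over $k$. ∎

### S4. The upper bound in Theorem 1

The output of Algorithm 1 is a direct sum over windows. By Proposition 1 and $\log|I+H|\le\operatorname{tr}H$, its lack of fit is at most $\sum_x\mathrm{cost}_x$.

Fix $K$ and a point $x$ at which Condition 1(b) holds. Multiply each vector in Step 2 by $\{\tau he^xu_l^TW(x)u_l/N_l\}^{-1/2}$. For $j=0,1,2$, the matrix of $\{(\Lambda-x)/h\}^j$ on these vectors converges to a block diagonal matrix. Block $l$ has entries $\int_0^{N_l}(y/N_l)^jg_kg_{k'}$. Inner products with $\Pi_xB$ converge in the same way.

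Now use $\sigma^2=\operatorname{tr}(A^T\Lambda^2A)-\operatorname{tr}\{(A^T\Lambda A)^2\}$ and Proposition 2. They give
$$\limsup_p\frac dh\,\mathrm{cost}_x\le\sum_{l:\theta_l>0}\frac{K\theta_l^2}{4\pi^2N_l}+\sum_lw_l(1-\sin\theta_l)+o_K(1),$$
where $o_K(1)\to0$ as $K\to\infty$ for this $x$. When $a=\infty$ and $K$ is large, $Q\Pi_xB=0$ exactly. The right side is at most $c(x)/(1-\delta)+o_K(1)$.

We can therefore fix $K$ so that, for large $p$, the test in Step 2 fails on a subset of $E$ of measure at most $\delta/(8r)$.

Choose the grid offset uniformly at random. Riemann sums of a fixed integrable function then converge in mean to its integral, as approximation by continuous functions shows. By Markov's inequality, the failed windows have total length at most $\delta/(4r)$ with probability at least $1/2$. So some offset has this property and also makes the Riemann sums of $1_E$, $c$ and $\sum_l\theta_l$ converge.

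For that offset, (3.1) shows that Step 2 retains at most $\{1-\delta+o(1)\}d$ dimensions. Their total cost, multiplied by $d$, is at most $\int_Ec/(1-\delta)+\delta|E|+o(1)$.

Apply Condition 1(c) to a small neighborhood of $E$. It shows that Step 3 has at most $\delta d/(2r)+o(d)$ occupied bins. Each contributes at most $r$ dimensions and costs at most $r\{\cosh(1/d)-1\}\le r/d^2$.

The total dimension is thus eventually at most $d$, and $\limsup d\Delta_d\le\int_Ec+O(\delta)$. Let $\delta\downarrow0$. ∎

### S5. Proof of Theorem 2

**Upper bound.** Order the $x_j$. The $p-r$ blocks $\{j,\dots,j+r\}$ have widths $x_{j+r}-x_j$, whose mean is at most $\bar g=rL/(p-r)$. Some residue class of $j$ modulo $r+1$ therefore gives $m\ge2k$ disjoint blocks with mean width at most $\bar g$.

Take the $k$ narrowest of these, and let $g$ be the largest of their widths. Their squared widths sum to at most $k\bar g^2$. This is clear if $g\le\bar g$. Otherwise the sum is at most $g\{m\bar g-(m-k)g\}$, which is nonincreasing for $g\ge\bar g$.

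In each chosen block take a unit vector $y$ with $B^Ty=0$, and discard it. The lack of fit is $\sum_y\log(y^TMy\cdot y^TM^{-1}y)$. By Kantorovich's inequality, a block of width $g'$ contributes at most $2\log\cosh(g'/2)\le g'^2/4$.

**Lower bound.** Take Example 1 with $\tau=1$, a unit vector $y$ and a real number $x$. Put
$$f(s)=\sqrt N\,\|D^Te^{is(\Lambda-x)}y\|,\qquad0\le s\le2\pi/\ell.$$
By Parseval's identity, $f^2$ has mean one and $f'^2$ has mean at most $\|(\Lambda-x)y\|^2$. Both endpoint values of $f$ equal $\sqrt N\|D^Ty\|$. Wirtinger's inequality, applied to $f-f(0)$, gives
$$1\le\sqrt N\|D^Ty\|+(2/\ell)\|(\Lambda-x)y\|.$$

Suppose that $\dim\mathcal S\le p-k$. Apply this inequality to $k$ orthonormal eigenvectors of $Q\Lambda Q$ in $\mathcal S^\perp$, with $x$ the corresponding eigenvalue. Minkowski's inequality and Proposition 1 give
$$\sqrt k\le\sqrt N\|QD\|_F+2\sigma/\ell\le(C\sqrt N+2/\ell)\{e^{\Delta(\mathcal S)}-1\}^{1/2}.$$
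Since $\ell\sqrt N\to0$ and $k\ell^2\to0$ uniformly, $\Delta_{p-k}\ge\{1-o(1)\}k\ell^2/4$. Finally, $\ell\sim rL/p$. ∎

### S6. Proof of Theorem 3

Write $M=\Sigma^{1/2}S\Sigma^{1/2}$ and $B=\Gamma b+n^{-1/2}\Sigma^{1/2}Z$. Here $nS$ is standard Wishart with $n-r-1$ degrees of freedom, and $Z$ is an independent standard normal matrix.

Let $\varrho$ be the density of the continuous part of the Marchenko–Pastur law. It is supported on $\mathcal I=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Let $s(\lambda)$ be the boundary value of the Stieltjes transform of that law. We use two published facts.

- The extreme positive eigenvalues of $S$ converge to the endpoints of $\mathcal I$ (Bai and Yin (1993)).
- Near an interior point $\lambda$ of $\mathcal I$, the eigenvalues magnified by $p$ converge in law to the $\mathrm{Sine}_1$ process with intensity $\varrho(\lambda)$ (Jacquot and Valkó (2011)). The counts of this process obey the law of large numbers.

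The matrix $S^{1/2}\Sigma S^{1/2}$ differs from $S$ by rank at most $u$. The first fact thus gives Condition 1(a) and (c) in probability, with $\tau=1$ and $E=\log\mathcal I$. Note that $r^2|E|^2/16=c_\gamma$.

**Step 1: a local limit for $S$.** Let $H$ be independent of $S$, with a fixed number of orthonormal columns. Let $\eta\to0$ with $n\eta\to\infty$. We claim that
$$R(\lambda+i\eta):=H^T(S-\lambda-i\eta)^{-1}H\to s(\lambda)I\tag{S8}$$
in measure on the product of the sample space and $\mathcal I$.

By rotation invariance, we may replace $R(z)$ by $p^{-1}\sum_jz_jz_j^T/(\lambda_j-z)$, up to matrix factors tending to $I$. The $z_j$ are independent standard normal vectors, independent of the eigenvalues $\lambda_j$. Zero eigenvalues supply the atom of the limiting law. Let $\xi=p^{-1}\sum_{\lambda_j>0}z_jz_j^T\delta_{\lambda_j}$, and let $N_K(\lambda)$ count the positive eigenvalues in $[\lambda,\lambda+K/p]$.

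The second fact and dominated convergence give
$$\lim_{K\to\infty}\limsup_n\mathrm E\int(\varrho-N_K/K)_+=0.$$
Since $\int N_K/K=p_*/p\to\int\varrho$, the same holds for the $L^1$ distance. This integrated statement is unaffected by rescaling the eigenvalues by a factor tending to one.

Given the eigenvalues, the expected norm of $(p/K)\,\xi[\lambda,\lambda+K/p]-(N_K/K)I$ is at most $C\sqrt{N_K}/K$. By Cauchy–Schwarz, the integral of this bound is $O_p(K^{-1/2})$.

Let $k_\eta$ be the Cauchy density with scale $\eta$. Averaging it over shifts in $[0,K/p]$ changes it by $O\{K/(p\eta)\}=o(1)$ in $L^1$. Letting $n\to\infty$ and then $K\to\infty$ shows that $k_\eta*\xi\to\varrho I$ in $L^1$, in probability. This proves (S8) for imaginary parts. For real parts, apply Kolmogorov's weak $L^1$ inequality for the Hilbert transform.

**Step 2: passing to $M$ and $B$.** Take $H=(\Gamma,H_1)$, where $H_1$ is the symmetric orthonormalization of $\Gamma_0\Gamma_0^TZ$. Then $\Sigma^{-1}=I-HTH^T$, with $T=\operatorname{diag}(I-\Omega^{-1},0)$. Also $\Sigma^{-1/2}B=HV$, where $V^T\to(b^T\Omega^{-1/2},\sqrt\gamma I)$ in probability. Woodbury's identity gives
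$$G_n(z):=B^T(M-z)^{-1}B=V^T\{R(z)^{-1}+zT\}^{-1}V.$$

Suppose that $d\to\infty$ and $d/n\to0$. By (S8), for every $y>0$, $G_n(\lambda+iy/d)$ converges in measure to a matrix $G(\lambda)$ that does not depend on $y$. The limit satisfies $\operatorname{Im}G(\lambda)\ge\gamma\pi\varrho(\lambda)I$.

Every subsequence has a further subsequence along which, almost surely, Condition 1(a) and (c) hold and this convergence holds for almost every $\lambda$ and all rational $y>0$.

The functions $z\mapsto G_n(\lambda+z/d)$ are Nevanlinna functions. By Vitali's theorem, they converge to the constant $G(\lambda)$ on the upper half-plane. Their representing measures therefore converge vaguely to $\pi^{-1}\operatorname{Im}G(\lambda)$ times Lebesgue measure. Changing variables gives Condition 1(b), with $W(x)=\pi^{-1}\operatorname{Im}G(e^x)$. Restricting to the range of $M$ only removes an atom at zero.

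Theorem 1 now gives $d\Delta_d\to c_\gamma$ in probability. Taking $d=\lfloor(1\pm\delta)c_\gamma/\varepsilon\rfloor$ and using monotonicity in $d$ completes (i).

**Step 3: part (ii).** Suppose that $d(\varepsilon)/n$ is not bounded away from zero in probability. Then along a subsequence there are deterministic $d\to\infty$, $d=o(n)$, such that $\Delta_d\le\varepsilon$ with probability bounded below. Since $d\varepsilon\to0$, this contradicts (i).

For the other bound, apply Theorem 2 with $k=\lfloor\delta p_*\rfloor$ and a small fixed $\delta>0$.

**Step 4: part (iii).** Let $b_j$ be row $j$ of $B$ in an eigenbasis of $M$. By Proposition 1, with probability tending to one, either constraint forces $\sum\|b_j\|^2\le C\varepsilon$ over the discarded indices. If at least $k$ are discarded, then at least $k/2$ of them satisfy $\|b_j\|^2\le2C\varepsilon/k$.

Given $M$, each $b_j$ is normal with covariance at least $\lambda_{\min}(\Sigma)I/n$. It therefore satisfies this inequality with probability at most $C'(n\varepsilon/k)^{r/2}$. By Markov's inequality, the probability that $k$ eigenvectors can be discarded is at most
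$$(2p/k)\,C'(n\varepsilon/k)^{r/2}+o(1).$$
Take $k$ to be a large multiple of $n\varepsilon^{r/(r+2)}$. ∎
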